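# Estimating linear correlation between random vectors: the minimax rate under arbitrary dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately Puccetti's correlation between two $\mathbb R^d$-valued random vectors can be estimated from $n$ paired observations. Each vector is assumed to be log-concave or, more generally, to satisfy two concentration conditions for quadratic forms. The two covariance matrices need only be invertible, and the dependence between the vectors is arbitrary. For all $n\ge2$ and $d\ge1$, the minimax mean absolute error is of order

$$\frac1{\sqrt n}+\min\Big\{1,\ \frac{(d-n)_+^{3/2}}{n\sqrt d\,\log n}\Big\},$$

and the lower bound already holds for jointly Gaussian vectors. Thus the parametric rate persists exactly up to $d=n+O((n\log n)^{2/3})$, and uniform consistency is possible exactly when $d=o(n\log n)$. For $d\le n+o((n\log n)^{2/3})$ our estimator is asymptotically linear with an explicit variance. The main tool is an integral over the diagonal of the cross-Gram matrix, which removes the unknown dependence without halving the sample. We make no claim of computational efficiency.

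**MSC:** 62H20 (primary), 62C20, 60B20.
**Keywords:** multivariate correlation, given marginals, minimax estimation, random matrices, moment matching.

## 1 Introduction and motivation

Pearson's correlation is useful in practice because it is easy to estimate. Under moment conditions, its sample version has the following properties.

S1. Its error is of order $n^{-1/2}$, whatever the scales of the two variables and their dependence.

S2. It is asymptotically normal, with an explicit variance.

S3. For Gaussian pairs, the transformation of Fisher (1921) gives a confidence interval free of nuisance parameters.

For random vectors $X,Y$ in $\mathbb R^d$ with invertible covariance matrices, Puccetti (2022) introduced the coefficient

$$\rho=\frac{\operatorname{tr}\Sigma_{XY}}{F},\qquad F=\operatorname{tr}\big((\Sigma_X\Sigma_Y)^{1/2}\big).\tag{1.1}$$

Here $F$ is the largest value of the numerator compatible with $\Sigma_X$ and $\Sigma_Y$. He showed that the population properties of Pearson's correlation hold for $\rho$ in every dimension. He also proved asymptotic normality of the plug-in estimator for fixed $d$, and left its variance as an open problem.

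We ask up to which dimension S1–S3 survive. The plug-in denominator is already inconsistent when $d/n\to c>0$. Indeed, for independent standard Gaussian vectors, concavity bounds its mean by $\mathbb E\operatorname{tr}\hat\Sigma_X^{1/2}$, which is a fixed fraction below $F=d$ by the Marchenko–Pastur law. Put

$$\delta_{n,d}=\frac{(d-n)_+^{3/2}}{n\sqrt d\,\log n}.$$

For regular marginals (Definition 1.1) and arbitrary dependence, we prove that the best possible error is of order $n^{-1/2}+\min\{1,\delta_{n,d}\}$. In particular:

| Dimension | Order of the minimax error |
|---|---|
| $d\le n+O((n\log n)^{2/3})$ | $n^{-1/2}$ |
| $d=(1+c)n$, with $c>0$ fixed | $1/\log n$ |
| $2n\le d\le n\log n$ | $d/(n\log n)$ |
| $d\ge n\log n$ | $1$ |

### Existing estimation results

In fixed dimension, Rippl et al. (2016) give limit laws for the Gaussian Wasserstein distance, which contains $F$. Mordant and Segers (2022) do so for related dependence coefficients.

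The closest high-dimensional result is that of Tiomoko and Couillet (2019). They estimate $F/d$ consistently, without a rate, from two *independent* samples. They assume that $d/n\to c<1$ and that the spectra are bounded away from zero and infinity, and they ask why $c>1$ resists their method. Chen et al. (2026) study sample-optimal estimation of the Fréchet inception distance through a high-order expansion of the Bures–Wasserstein distance. Koltchinskii (2022) treats smooth functionals of a Gaussian covariance.

Spectrum estimation by fitting a limiting equation goes back to El Karoui (2008), and Kong and Valiant (2017) showed that it is possible with $n=o(d)$. Fanizza et al. (2026) use moment matching for lower bounds in quantum spectrum estimation. To our knowledge, the rate above is new even for Gaussian pairs.

### A decoupling approach

The quantity $F$ depends only on the marginals, but the two sample covariance matrices are dependent in an unknown way. Using half of the observations for $X$ and half for $Y$ restores independence, at the price of moving the threshold from $d=n$ to $d=n/2$.

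We work instead with the matrix $(\langle X_i,Y_j\rangle)_{i,j\le n}$, and integrate a negative power of a regularized determinant over its diagonal entries. When an observation is added, the interaction between its two components enters only as a translation of one integration variable. It therefore disappears exactly. The cost is a loss of only $n^{2/3}/2$ observations.

This device, and the variational formula in Proposition 3.1, are the main new ingredients. Three others are borrowed:

- Exchanging observations for a deterministic regularizer along a martingale is in the spirit of Cheng and Montanari (2024).
- Taylor expansions evaluated on independent subsamples are used by Koltchinskii and Li (2023).
- Polynomial approximation and moment matching follow Lepski et al. (1999), Cai and Low (2011) and Wu and Yang (2016).

### Summary and some caveats

Section 2 defines the estimator and states the results. Section 3 proves the upper bound and the limit law, Section 4 proves the lower bound, and Section 5 concludes.

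The estimator serves to identify the statistical limits. It involves an $n$-dimensional integral, and its constants are far from practical. The inclusion of all log-concave marginals (Lemma 1.1) uses the preprint of Letwin (2026). Nothing else depends on that preprint.

### Notation and preliminaries

A prime denotes transposition, $|\cdot|$ the Euclidean norm, $\|\cdot\|$ the operator norm and $\|\cdot\|_2$ the Hilbert–Schmidt norm. The observations $(X_i,Y_i)$, $i\le n$, are independent copies of $(X,Y)$, with unknown means.

**Definition 1.1.** A random vector $X$ with invertible covariance matrix is *$\kappa$-regular* if $\xi=\Sigma_X^{-1/2}(X-\mathbb EX)$ satisfies, for every positive semidefinite $H$:

C1. $\|\xi'H\xi-\operatorname{tr}H\|_{L^p}\le\kappa p^2\|H\|_2$ for all $p\ge2$.

C2. $\log\mathbb E\exp(\operatorname{tr}H-\xi'H\xi)\le\kappa(\|H\|_2^2+\|H\|_2^3)$.

We write $\mathcal P_d(\kappa)$ for the set of all laws of $(X,Y)$ whose two marginals are $\kappa$-regular. We write $\mathcal G_d$ for the jointly Gaussian laws with invertible $\Sigma_X,\Sigma_Y$.

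Diagonalizing $H$ shows that Gaussian vectors are regular with an absolute constant. No condition is placed on the coupling, so the c-comonotonic pairs of Puccetti (2022) are allowed.

**Lemma 1.1.** *There is an absolute constant $\kappa$ such that every log-concave vector with invertible covariance matrix is $\kappa$-regular.*

*Proof.* Letwin (2026, Theorem 1.2) proves that $\operatorname{var}(\xi'H\xi)\le8\|H\|_2^2$ for isotropic log-concave $\xi$ and symmetric $H$. Quadratic polynomials of a log-concave vector satisfy $\|P\|_{L^p}\le Cp^2\|P\|_{L^2}$ (Carbery and Wright, 2001). This gives C1.

For C2, we may assume that $H$ is invertible. Tilt the law of $x=H^{1/2}\xi$ by $e^{-s|x|^2}$. Let $\mu$ and $B$ be the mean and covariance of the tilted law, which is log-concave. Put

$$s_0=\frac1{4\|H\|_2},\quad \sigma=\max(s,s_0),\quad y=x-\mu,\quad f=y'By+\frac{\langle\mu,y\rangle}{2\sigma},\quad \mathcal L=\|B\|_2^2+\frac{|\mu|^2}{2\sigma}.$$

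As long as $\|B\|\le1/(2\sigma)$, Letwin's inequality gives

$$\frac{d\mathcal L}{ds}\le-2\operatorname{cov}_s(f,|x|^2)\le\frac{\operatorname{var}_s(|x|^2-4\sigma f)}{8\sigma}=\frac{\operatorname{var}_s\big(y'(I-4\sigma B)y\big)}{8\sigma}\le\frac{\mathcal L}{\sigma}.$$

On $[0,s_0]$ this yields $\mathcal L\le e\|H\|_2^2<1/(2s_0)^2$, so the condition on $B$ persists. For $s\ge s_0$ it holds by the inequality of Brascamp and Lieb (1976). Hence $\mathcal L\le e\|H\|_2^2\,\sigma/s_0$ for all $s$. Finally $\operatorname{var}_s|x|^2\le16\mathcal L$, and the left side of C2 equals $\int_0^1(1-s)\operatorname{var}_s|x|^2\,ds$. □

Let $\lambda_1,\dots,\lambda_d$ be the square roots of the eigenvalues of $\Sigma_X\Sigma_Y$, so that $F=\sum\lambda_i$, and let $D=\operatorname{diag}(\lambda_i)$. Let $A=\Sigma_X^{-1}\#\Sigma_Y$ be the positive definite solution of $A\Sigma_XA=\Sigma_Y$. Then $A^{1/2}X$ and $A^{-1/2}Y$ have the same covariance matrix.

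All our statistics are invariant under translations and under $(X,Y)\mapsto(BX,(B')^{-1}Y)$ for invertible $B$. In the proofs of the upper bounds we may therefore assume that

$$X=D^{1/2}\xi,\qquad Y=D^{1/2}\zeta,\tag{1.2}$$

where $\xi$ and $\zeta$ are centered and isotropic, satisfy C1–C2, and are arbitrarily dependent.

For $\lambda\in[0,\infty)^d$ and $t>0$, put

$$\Lambda_\lambda(t)=\sum_i\log\Big(1+\frac{\lambda_i^2}{t^2}\Big),\qquad N_\lambda(t)=\sum_i\frac{\lambda_i^2}{\lambda_i^2+t^2}.$$

We drop the subscript for the true $\lambda$. We will use the elementary relations

$$\int_0^\infty\Lambda\,dt=\pi F,\qquad N\le\Lambda\le\min\Big(\frac Ft,\frac{F^2}{t^2}\Big),\qquad N(t)\le4N(2t).\tag{1.3}$$

Constants $c,C>0$ depend only on $\kappa$. An event is *overwhelming* if its complement has probability at most $C_pn^{-p}$ for every $p$.

## 2 Estimating correlation between random vectors

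Set

$$b=n^{1/3},\qquad \theta=1-\frac1{2b},\qquad m=\theta n,\qquad c_b=\int_{\mathbb R}(1+z^2)^{-b}dz,\qquad h(x)=x-1-\log x.$$

Let $\hat X,\hat Y$ be the column-centered $n\times d$ data matrices. For $\eta>0$, write $M=\hat X\hat Y'/(m\eta)$ and $Z=\operatorname{diag}(z_1,\dots,z_n)$, and define

$$\hat\Psi(\eta)=-\frac1b\log\int_{\mathbb R^n}\det\big(I+(M-Z)'(M-Z)\big)^{-b}\,\frac{dz}{c_b^n},\tag{2.1}$$

$$\Psi_\lambda(\eta)=\min_{t>0}\{\Lambda_\lambda(t)+2m\,h(\eta/t)\}.\tag{2.2}$$

**Definition 2.1.** The estimators $F^*$ and $\rho^*$ are built in four steps.

1. Let $\hat s^2$ be the average of $\frac14\langle X_{4i-3}-X_{4i-2},\,Y_{4i-1}-Y_{4i}\rangle^2$ over $1\le i\le n/4$.

2. Let $\tilde\lambda\in[0,2\hat s]^d$ be a measurably chosen minimizer of $\sup|\hat\Psi(\eta)-\Psi_{\tilde\lambda}(\eta)|$, the supremum being over $\eta\in[\hat s/n^3,n\hat s]$. Put
$$\hat t=\min\{t\ge\hat s/n^2:\ \Lambda_{\tilde\lambda}(t)\le n^{0.97}\}.$$

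3. Split the sample into blocks numbered $0,\dots,L$, with $L=500$. All blocks have size $\lceil n^{0.999}\rceil$, except block 1, which takes the rest. Let $S_i$ be the block-diagonal $2d\times2d$ matrix formed by the unbiased sample covariances of $X$ and of $Y$ in block $i$. With $J=\begin{pmatrix}0&I\\-I&0\end{pmatrix}$, put
$$\hat\Lambda(t)=\log\det(S_0/t+J)-\sum_{l=1}^L\frac1l\operatorname{tr}\prod_{i=1}^l\big[(S_0+tJ)^{-1}(S_0-S_i)\big].$$

4. Put
$$F^*=\frac1\pi\int_0^{\hat t}\Lambda_{\tilde\lambda}\,dt+\frac1\pi\int_{\hat t}^\infty\hat\Lambda\,dt,$$
and let $\rho^*$ be the projection of $\operatorname{tr}\hat\Sigma_{XY}/F^*$ onto $[-1,1]$.

If $n$ is too small for these steps, or $\hat s=0$, or $F^*\le0$, both estimators are set to zero.

**Remark 2.1.** The definition is well posed. The integrand in (2.1) is bounded by a data-dependent multiple of $\prod(1+z_i^2)^{-b}$. The matrix $S_0+tJ$ has determinant at least $t^{2d}$. Since $\operatorname{tr}(J(S_0-S_1))=0$, we have $\hat\Lambda(t)=O(t^{-2})$ at infinity.

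**Theorem 2.1.** *Let $n\ge2$, $d\ge1$ and $\mathcal G_d\subset\mathcal P\subset\mathcal P_d(\kappa)$. Then*

$$c\Big(\frac1{\sqrt n}+\min\{1,\delta_{n,d}\}\Big)\le\inf_{\tilde\rho}\sup_{\mathcal P}\mathbb E|\tilde\rho-\rho|\le C\Big(\frac1{\sqrt n}+\min\{1,\delta_{n,d}\}\Big),$$

*where the infimum is over all estimators. The same bounds hold for estimating $F$ under the loss $\min\{1,|\tilde F/F-1|\}$. The upper bounds are attained by $\rho^*$ and $F^*$.*

By Lemma 1.1, one may take for $\mathcal P$ all couplings of all pairs of nondegenerate log-concave laws. The next result gives S2 and S3.

**Theorem 2.2.** *Consider a sequence of laws in $\mathcal P_{d_n}(\kappa)$, with $d_n\le n+o((n\log n)^{2/3})$. With $X$ and $Y$ centered, put*

$$\psi(X,Y)=\frac1F\Big(\langle X,Y\rangle-\frac\rho2\big(X'AX+Y'A^{-1}Y\big)\Big),\qquad\sigma_n^2=\mathbb E\psi^2.\tag{2.3}$$

1. *We have $\rho^*-\rho=\frac1n\sum_i\psi(X_i,Y_i)+o_P(n^{-1/2})$. If $\sigma_n\to\sigma\ge0$, then $\sqrt n(\rho^*-\rho)\to\mathcal N(0,\sigma^2)$ in distribution.*

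2. *If the pairs are jointly Gaussian, then $\sigma_n\le1-\rho^2$. If moreover $|\rho|$ stays bounded away from one, then for every $u>0$ the interval $\tanh(\operatorname{artanh}\rho^*\pm u/\sqrt n)$ has asymptotic coverage at least $\mathbb P(|\mathcal N(0,1)|\le u)$.*

## 3 The upper bound and the limit law

We assume that $n$ is large and $d\le n\log n$, since otherwise the upper bound is trivial. Put $s^2=\sum\lambda_i^2$, so that $\max\lambda_i\le s\le F$.

### 3.1 Removing the dependence

**Proposition 3.1.** *With overwhelming probability,*

$$|\hat\Psi(\eta)-\Psi_\lambda(\eta)|\le Cn^{0.45}\log n\qquad\text{for all }\eta\in[s/(2n^3),\,2ns].$$

*Proof.* Both functions are $3n$-Lipschitz in $\log\eta$. For $\hat\Psi$, this follows by substituting $z/\eta$ for $z$. By a union bound it suffices to treat one value of $\eta$.

Put $T=D/(m\eta)$ and $r=n^{0.45}$, and note that $\|T\|\le n^3$. By C1, the event $\mathcal B$ that $|\xi_i|,|\zeta_i|\le n$ for all $i$ is overwhelming.

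The determinant in (2.1) is that of $\begin{pmatrix}I&M-Z\\-(M-Z)'&I\end{pmatrix}$, whose inverse has norm at most one. On $\mathcal B$, centering perturbs this matrix by one of rank at most four and norm at most $n^C$. It therefore changes the log-determinant by $O(\log n)$, uniformly in $z$. So we may take $M_{ij}=\xi_i'T\zeta_j$.

*Step 1: an interpolation.* For $\gamma=(\gamma_1,\gamma_2)\in(0,\infty)^2$, define

$$Q=\begin{pmatrix}0&T\\-T&0\end{pmatrix},\qquad P_i=\begin{pmatrix}\xi_i&0\\0&\zeta_i\end{pmatrix},\qquad\beta_i=\begin{pmatrix}1&-z_i\\z_i&1\end{pmatrix},$$

$$\Omega_j=\begin{pmatrix}\gamma_1I&0\\0&\gamma_2I\end{pmatrix}+\sum_{i\le j}P_i\beta_i^{-1}P_i',\qquad U_j=(Q^{-1}+\Omega_j)^{-1},$$

$$\Phi_j(\gamma)=\log\det(I+Q\Omega_j)+\sum_{i\le j}\log\det\beta_i.$$

Then $\Phi_0(\gamma)=\log\det(I+\gamma_1\gamma_2T^2)$. By Sylvester's identity, $\Phi_n(0)$ is the log-determinant in (2.1).

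The matrix $Q^{-1}+\Omega_j$ has the form $\begin{pmatrix}B_1&E\\-E'&B_2\end{pmatrix}$, with symmetric $B_\nu\succeq\gamma_\nu I$. By block inversion, the blocks of $U_j$ satisfy

$$0\preceq U_j^{\nu\nu}\preceq I/\gamma_\nu\quad(\nu=1,2),\qquad U_j^{21}=-(U_j^{12})'.$$

Put $a_{j\nu}=\operatorname{tr}U_j^{\nu\nu}=\partial\Phi_j/\partial\gamma_\nu$. Since $U_j-U_{j-1}$ has rank at most two,

$$\gamma_\nu|a_{j\nu}-a_{j-1,\nu}|\le2.\tag{3.1}$$

The matrix determinant lemma gives

$$\Phi_j-\Phi_{j-1}=\log\big(\tau_{j1}\tau_{j2}+(z_j-\xi_j'U_{j-1}^{12}\zeta_j)^2\big),$$

where $\tau_{j1}=1+\xi_j'U_{j-1}^{11}\xi_j$ and $\tau_{j2}=1+\zeta_j'U_{j-1}^{22}\zeta_j$. Hence

$$\int e^{-b(\Phi_j-\Phi_{j-1})}\,\frac{dz_j}{c_b}=(\tau_{j1}\tau_{j2})^{-\theta b}.\tag{3.2}$$

The mixed term, over which we have no control, has disappeared.

Now put $k_j=r+\theta(n-j)$, which is at most $n$, and

$$\pi_k(\gamma)=k\,h(\gamma_1/k)+k\,h(\gamma_2/k),\qquad V_j=\min_\gamma\{\Phi_j(\gamma)+\pi_{k_j}(\gamma)\}.$$

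The minimum exists because $\Phi_j\ge0$ and $\pi_k$ is coercive. We have $\partial_k\pi_k=\sum_\nu\log(k/\gamma_\nu)$, and every minimizer satisfies

$$\gamma_\nu(1+a_{j\nu})=k_j,\qquad\nu=1,2.\tag{3.3}$$

With $P=(P_1,\dots,P_j)$ and $\beta=\operatorname{diag}(\beta_1,\dots,\beta_j)$, Woodbury's formula reads

$$U_j=U_0-U_0P(\beta+P'U_0P)^{-1}P'U_0.$$

The inverse here has norm at most one, because the inverted matrix has symmetric part $\succeq I$. Also $\|U_0\|\le\|T\|+n\|T\|^2$ for $\gamma\in(0,n]^2$. Thus on $\mathcal B$ we have $1+a_{j\nu}\le n^{C_0}$ and $\|U_j\|\le n^{C_0}$, uniformly in $z$ and in such $\gamma$. By (3.3), all minimizers then lie in $[n^{-C_0},n]^2$.

Monotonicity of $\Phi_n$, and the choice $\gamma_\nu=n^{-C_0}$, give on $\mathcal B$

$$\Phi_n(0)\le V_n\le\Phi_n(0)+Cr\log n.$$

At $j=0$ the minimizer has $\gamma_1=\gamma_2$. Replacing $k_0=m+r$ by $m$ changes the minimum by $O(r\log n)$. The substitution $\gamma_\nu=m\eta/t$ then gives $V_0=\Psi_\lambda(\eta)+O(r\log n)$. It remains to show that

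$$\Delta:=-\frac1b\log\int e^{-b(V_n-V_0)}\frac{dz}{c_b^n}$$

is $O(r)$ with overwhelming probability.

*Step 2: $\Delta\le r$.* At step $j$, let $\gamma$ be a measurably chosen minimizer for $V_{j-1}$, and put $y_{j\nu}=\gamma_\nu\tau_{j\nu}/k_j$. Using this $\gamma$ as a competitor in $V_j$ gives

$$V_j-V_{j-1}\le\Phi_j(\gamma)-\Phi_{j-1}(\gamma)-\theta\sum_\nu\log(k_j/\gamma_\nu).$$

Draw $z_1,z_2,\dots$ successively, $z_j$ having density proportional to $e^{-b(\Phi_j(\gamma)-\Phi_{j-1}(\gamma))}$. By (3.2), Jensen's inequality and $\log y\le y-1$,

$$\Delta\le\theta\,\mathbb E\Big[\sum_{j,\nu}(y_{j\nu}-1)\ \Big|\ \text{data}\Big].$$

Observation $j$ is independent of the earlier observations and of $z_1,\dots,z_{j-1}$. Given these, $y_{j\nu}$ has mean $1+\theta/k_j$, by (3.3). Since $\|\gamma_\nu U_{j-1}^{\nu\nu}\|_2^2\le k_{j-1}$, its centered conditional $L^p$ norm is at most $C_pk_j^{-1/2}$, by C1. Burkholder's inequality bounds the $L^p$ norm of the sum by $C_p\log n$. Markov's inequality concludes this step.

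*Step 3: a negative moment.* Let $0\preceq H\preceq I$ and $g\ge n^{-C_0}$, and suppose that $k=g+\operatorname{tr}H$ lies in $[r/2,2n]$. Put $y=(g+\xi'H\xi)/k$ and $x=b/\sqrt k$. We claim that

$$\mathbb Ey^{-p}\le\exp\big(C(x^2+x^3)\big),\qquad1\le p\le2b.\tag{3.4}$$

Since $\|H\|_2^2\le k$, condition C2 gives $\log\mathbb Ee^{u(1-y)}\le\kappa(u^2/k+u^3/k^{3/2})$ for $u\ge0$. Taking $u=ck^{3/4}$ yields $\mathbb P(y\le1/2)\le\exp(-ck^{3/4})$.

Now $y\ge n^{-C}$, and $k^{3/4}\ge cn^{0.3375}$ is much larger than $b\log n$. For $q=2p+4$ it follows that

$$\mathbb E\max(1,y^{-q})\le1+\mathbb Ee^{2q(1-y)}+n^{Cq}\,\mathbb P(y\le1/2)\le3e^{C(x^2+x^3)}.$$

Taylor's formula gives $y^{-p}\le1+p(1-y)+p^2(1-y)^2\max(1,y^{-p-2})$. Since $\mathbb Ey=1$, Cauchy–Schwarz and C1 give $\mathbb Ey^{-p}\le1+Cx^2e^{C(x^2+x^3)}$. This implies (3.4). The same bound holds with $\zeta$ in place of $\xi$.

*Step 4: $\Delta\ge-Cr$.* Divide the indices into $\lceil n/\ell\rceil$ consecutive intervals $(j,j^+]$ of length at most $\ell=\lceil b\rceil$.

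On $\mathcal B$, the first two derivatives of $\Phi_{j^+}+\pi_{k_{j^+}}$ are bounded by $n^C$ on $[n^{-C_0},n]^2$. So there is a deterministic grid $\Gamma$ of $n^C$ points in this square with the following property. On $\mathcal B$, for every $z$, some $\gamma\in\Gamma$ attains $V_{j^+}$ within $1/n$ and satisfies (3.3) at $j^+$ within $1$.

By (3.1), this $\gamma$ also satisfies, for every $i\in(j,j^+]$, the condition

$$\mathcal A_i(\gamma):\qquad|\gamma_\nu(1+a_{i-1,\nu})-k_j|\le4\ell,\quad\nu=1,2.$$

Using it as a competitor in $V_j$, we obtain on $\mathcal B$

$$e^{-b(V_{j^+}-V_j)}\le2\sum_{\gamma\in\Gamma}\ \prod_{i=j+1}^{j^+}\mathbf 1_{\mathcal A_i(\gamma)}\Big(\frac{k_j^2}{\gamma_1\gamma_2}\Big)^{\theta b}e^{-b(\Phi_i(\gamma)-\Phi_{i-1}(\gamma))}.$$

Multiply these inequalities over the intervals. On the right, integrate out $z_i$ and then observation $i$, for $i=n,n-1,\dots,1$. The condition $\mathcal A_i(\gamma)$ involves only earlier variables. By (3.2), Cauchy–Schwarz and (3.4), index $i$ contributes at most

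$$\mathbf 1_{\mathcal A_i(\gamma)}\,\mathbb E_i\prod_\nu(\gamma_\nu\tau_{i\nu}/k_j)^{-\theta b}\le\exp\Big(C\frac{b^2}{k_i}+C\frac{b^3}{k_i^{3/2}}\Big),$$

where $\mathbb E_i$ is expectation over observation $i$. Only the marginal laws are used here. Therefore

$$\log\mathbb E\big[\mathbf 1_{\mathcal B}\,e^{-b\Delta}\big]\le C\Big(\frac n\ell\log n+b^2\log n+\frac{b^3}{\sqrt r}\Big)\le Cbr.$$

Markov's inequality completes the proof. □

### 3.2 Small scales

Each term averaged in $\hat s^2$ has mean $s^2$ and, by C1, variance at most $Cs^4$. Let $\mathcal E_1$ be the event that $s/2\le\hat s\le2s$ and that the bound of Proposition 3.1 holds. Then $\mathbb P(\mathcal E_1^c)\le C/n$.

**Lemma 3.2.** *On $\mathcal E_1$ we have $N(\hat t)\le8n^{0.97}$, $\hat t\le2Fn^{-0.97}$, and*

$$\Big|\int_0^{\hat t}(\Lambda-\Lambda_{\tilde\lambda})\,dt\Big|\le CF\Big(\delta_{n,d}+\frac1{\sqrt n\log n}\Big).$$

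*Proof.* A tilde marks quantities computed from $\tilde\lambda$. Put $\varepsilon=n^{0.46}$, $t_-=\hat s/n^2$ and $t_+=n\hat s$. The true $\lambda$ is a competitor in Definition 2.1, so $|\Psi-\tilde\Psi|\le\varepsilon$ on $[t_-/n,t_+]$. Both $\Lambda$ and $\tilde\Lambda$ are at most one at $t_+/10$, so all thresholds below are smaller than $t_+/10$.

The objective in (2.2) is convex in $\log t$. Its minimizer $t(\eta)$ is increasing in $\eta$ and solves $\eta=t(1-N(t)/m)$. Moreover $d\Psi/d\eta=2m(1/t(\eta)-1/\eta)$. For $t\in[t_-,t_+]$ we deduce two facts, which also hold with $\lambda$ and $\tilde\lambda$ exchanged.

(a) *If $N(t)\le m-1$, then $\Lambda(t)\le\tilde\Lambda(t)+\varepsilon$.* Take $\eta=t(1-N(t)/m)$ and use $t$ as a competitor in $\tilde\Psi(\eta)$.

(b) *If $N(t)\le m-\sqrt n$, then $\tilde N(2t)\le m-1$.* Suppose not, and put $\eta_0=t\sqrt n/m$. On $[\eta_0/2,\eta_0]$ we have $t(\eta)\le t$ and $\tilde t(\eta)\ge2t$. So $\Psi-\tilde\Psi$ increases by at least $\sqrt n/2>2\varepsilon$ over this interval, a contradiction.

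Since $\tilde N(\hat t)\le\tilde\Lambda(\hat t)\le n^{0.97}$, facts (b) and (a) give $\Lambda(2\hat t)\le2n^{0.97}$. Hence $N(\hat t)\le8n^{0.97}$. If $\hat t>t_-$, then (a) gives $F/\hat t\ge\Lambda(\hat t)\ge n^{0.97}-\varepsilon$. In all cases $\hat t\le2Fn^{-0.97}$, and so $\varepsilon\hat t\le2Fn^{-0.51}$.

Let $t_0=\min\{t\ge t_-:N(t)\le m-\sqrt n\}$ and $t_1=2t_0$. By (a) and (b),

$$|\Lambda-\tilde\Lambda|\le\varepsilon\quad\text{on }[t_1,t_+].\tag{3.5}$$

If $t_0=t_-$, then $\int_0^{t_1}(\Lambda+\tilde\Lambda)\,dt\le Cd\,t_-\log n\le CF(\log n)^2/n$, and the lemma follows.

Otherwise $N(t_0)=m-\sqrt n$. Then $d\ge n/2$, and $t_1<\hat t$ by (1.3). It remains to bound the integral over $[0,t_1]$. Put $k=(d-n)_++n^{2/3}$, so that $d-N(t_0)\le k$. We have

$$t_0\le C\frac Fn\sqrt{\frac kd}.\tag{3.6}$$

For $k\ge d/4$ this follows from $N(t_0)\le F/t_0$. For $k<d/4$, note that at least half of the $\lambda_i$ are at most $2F/d$. Hence $k\ge\frac d2\,t_0^2/(t_0^2+4F^2/d^2)$, which gives (3.6).

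Put $x_i=t_1^2/(t_1^2+\lambda_i^2)$, so that $\sum x_i\le4k$, and let

$$G(a)=\sum_i\log(1+ax_i)-\sum_i\log(1+a\tilde x_i).$$

Then

$$(\Lambda-\tilde\Lambda)(t)=(\Lambda-\tilde\Lambda)(t_1)+G(t^2/t_1^2-1).$$

By (3.5), $|G|\le2\varepsilon$ on $[0,1]$. Taking $a=1$ shows that $\sum\tilde x_i\le Ck$. Thus $G$ is analytic and bounded by $Ck$ on the complex disc $|a|\le3/4$.

Apply the two-constants theorem to this disc slit along $[0,3/4]$. Since $\varepsilon/k\le n^{-1/5}$, it gives $|G|\le Ckn^{-c}$ on $|a|\le1/2$. By Cauchy's estimates,

$$\Big|\sum_ix_i^j-\sum_i\tilde x_i^j\Big|\le Cj2^jkn^{-c},\qquad j\ge1.\tag{3.7}$$

Direct integration gives

$$\int_0^{t_1}G(t^2/t_1^2-1)\,dt=t_1\sum_i\big(x_i\varphi(x_i)-\tilde x_i\varphi(\tilde x_i)\big),\qquad\varphi(\sin^2\vartheta)=\frac{2(\vartheta\cot\vartheta-1)}{\sin^2\vartheta},$$

for $\vartheta\in[0,\pi/2]$. The last expression is Lipschitz in $\vartheta$. By Jackson's theorem, some polynomial of degree $K$ approximates $\varphi$ on $[0,1]$ within $C/K$. Being bounded on $[0,1]$, it has coefficients at most $C^K$.

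By (3.7), the integral is at most $Ct_1k(1/K+C^Kn^{-c})$ in absolute value. Take $K$ to be a small multiple of $\log n$. By (3.6), the resulting bound is $CFk^{3/2}/(n\sqrt d\log n)$, as required. □

### 3.3 Large scales

Define the unobservable average

$$\bar F=\frac1{2n}\sum_i(\xi_i'D\xi_i+\zeta_i'D\zeta_i).$$

**Lemma 3.3.** *There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le C/n$ such that*

$$\mathbb E\big[|F^*-\bar F|\,\mathbf 1_{\mathcal E}\big]\le CF\Big(\delta_{n,d}+\frac1{\sqrt n\log n}\Big).$$

*Proof.* Put $t_*=\inf\{t>0:N(t)\le8n^{0.97}\}$, so that $\hat t\ge t_*$ on $\mathcal E_1$. Put also

$$\Sigma=\operatorname{diag}(D,D),\qquad W=(\Sigma^2+t^2I)^{1/2},\qquad R_t=D(D^2+t^2I)^{-1/2},\qquad w_t=\min(1,F/t).$$

The matrix $O=W^{-1/2}(\Sigma+tJ)W^{-1/2}$ is orthogonal. Let $E_i=W^{-1/2}(S_i-\Sigma)W^{-1/2}$. Its two diagonal blocks are the errors of the sample covariances of $R_t^{1/2}\xi$ and $R_t^{1/2}\zeta$ in block $i$, whose size we call $n_i$.

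Since $\|R_t\|_2^2=N(t)$, condition C1 gives, for every fixed matrix $H$,

$$\|\operatorname{tr}(E_iH)\|_{L^2}\le C\|H\|\sqrt{N(t)/n_i}.\tag{3.8}$$

We claim that the event

$$\mathcal E_2:\qquad\|E_i\|\le n^{-0.004}w_t\quad\text{for all }i\text{ and all }t>t_*$$

is overwhelming. The diagonal matrix $R_t$ is dominated both by $R_{t_*}$ and by $(F/t)(D/F)$. So it suffices to bound by $n^{-0.004}$ the sample covariance errors of $R^{1/2}\xi$ and $R^{1/2}\zeta$, for $R=R_{t_*}$ and $R=D/F$. In both cases $\|R\|\le1$ and $\operatorname{tr}R\le n^{0.99}$, because $\operatorname{tr}R_t\le\sqrt{dN(t)}$.

We use Vershynin (2012, Theorem 5.44). Take $n_i$ i.i.d. vectors of squared length at most $v$, whose second moment matrix has norm at most one. Put $\delta=u\sqrt{v/n_i}$. Their empirical second moment matrix has error at most $\max(\delta,\delta^2)$, with probability at least $1-de^{-cu^2}$.

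Apply this with $u=\log n$, after truncation at $v=n^{0.9905}$. By C1, the truncation affects probabilities and second moments by less than any power of $n$. By the Marcinkiewicz–Zygmund inequality, the sample mean has squared length at most $n^{-0.008}$ with overwhelming probability. This proves the claim. Put $\mathcal E=\mathcal E_1\cap\mathcal E_2$.

Let $B=(O+E_0)^{-1}$. Since $\Lambda(t)=\log\det(\Sigma/t+J)$, expanding $\log\det(I-BE_0)$ gives, on $\mathcal E_2$,

$$\hat\Lambda-\Lambda=\sum_{l\le L}\frac1l\operatorname{tr}\Big[(BE_0)^l-\prod_{i=1}^lB(E_0-E_i)\Big]+\sum_{l>L}\frac1l\operatorname{tr}(BE_0)^l.$$

The last sum is at most $Cdn^{-2}w_t^2$ in absolute value. Its integral over $t$ is at most $CF(\log n)/n$.

By telescoping, the first sum equals $\operatorname{tr}(O'E_1)$ plus a bounded number of terms $\operatorname{tr}(E_iH)$. Each such $H$ depends only on blocks $0,\dots,i-1$. It satisfies $\|H\|\le Cn^{-0.004}w_t$ whenever those blocks obey the bounds in $\mathcal E_2$.

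Apply (3.8) conditionally on those blocks. By (1.3), $\int_0^\infty w_t\sqrt{N(t)}\,dt\le3F$. So on $\mathcal E$, the integrals of these terms contribute at most $CFn^{-0.503}$ in expectation.

Finally, $\int_0^\infty R_t^2\,dt=\pi D/2$, and hence

$$\frac1\pi\int_0^\infty\operatorname{tr}(O'E_1)\,dt=\tfrac12\operatorname{tr}S_1-F.$$

By (3.8), the range $0<t<2Fn^{-0.97}$, which contains $(0,\hat t)$, contributes at most $CFn^{-0.98}$ in expected absolute value. Also $\|\tfrac12\operatorname{tr}S_1-\bar F\|_{L^2}\le CF\sqrt{n-n_1}/n\le CFn^{-0.5005}$. Lemma 3.2 and (1.3) finish the proof. □

*Proof of the upper bound in Theorem 2.1.* We have $|\langle X,Y\rangle|\le(\xi'D\xi+\zeta'D\zeta)/2$. By C1, both $\operatorname{tr}\hat\Sigma_{XY}$ and $\bar F$ therefore have standard deviation at most $CF/\sqrt n$. Their means are $\rho F$ and $F$. Moreover,

$$|\rho^*-\rho|\le\frac CF\big(|\operatorname{tr}\hat\Sigma_{XY}-\rho F|+|F^*-F|\big).$$

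Both losses are bounded, so Lemma 3.3 gives the result. □

*Proof of Theorem 2.2.* Here $\delta_{n,d}=o(n^{-1/2})$. By Lemma 3.3, $\operatorname{tr}\hat\Sigma_{XY}/F^*$ is within $o_P(n^{-1/2})$ of

$$\frac{\sum_i\langle X_i,Y_i\rangle}{n\bar F}=\rho+\frac F{\bar F}\cdot\frac1n\sum_i\psi(X_i,Y_i).$$

This ratio lies in $[-1,1]$, so projection does not increase the distance to it. Also $F/\bar F\to1$ in probability, and $\psi$ is centered with bounded fourth moment. Part 1 follows from Lyapunov's theorem.

For part 2, note that $\psi=0$ if $|\rho|=1$. Otherwise, in the coordinates (1.2),

$$\psi=\frac{1-\rho^2}2(Q_+-Q_-),\qquad Q_\pm=\frac{|X\pm Y|^2}{2F(1\pm\rho)}.$$

The $Q_\pm$ are nonnegative Gaussian quadratic forms of mean one. Each has variance at most two, and their covariance is nonnegative. Hence $\sigma_n\le1-\rho^2$. The coverage statement follows from the delta method, along subsequences on which $\rho$ and $\sigma_n$ converge. □

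## 4 The lower bound

We hide small eigenvalues beneath a Wishart matrix. All constants in this section are absolute.

### 4.1 A path with constant moments

**Lemma 4.1.** *There is $c_1>0$ such that, for large $q$ and $K=\lfloor c_1\log q\rfloor$, some Lipschitz path $x:[0,1]\to(0,1]^q$ has the following properties. Its $\ell^1$ length is at most $q^2$. The sums $\sum_ix_i(u)^j$, $1\le j\le K$, are constant in $u$. Finally,*

$$\frac{cq}K\le\sum_i\sqrt{x_i(1)}-\sum_i\sqrt{x_i(0)}\le\sum_i\sqrt{x_i(1)}\le\frac{Cq}K.$$

*Proof.* Put $\alpha=1/(40K^2)$. No polynomial $P$ of degree at most $K$ approximates $\sqrt{\alpha/x}$ within $1/8$ on $[\alpha,1]$. Indeed, such a $P$ would satisfy $P(\alpha)-P(4\alpha)\ge1/4$. But Markov's polynomial inequality bounds its derivative by $3K^2$, and hence this difference by $9/40$.

By duality, there are probability measures $\nu_0,\nu_1$ on $[\alpha,1]$ with the same first $K$ moments and with $\int\sqrt{\alpha/x}\,d(\nu_1-\nu_0)\ge1/4$. As in Wu and Yang (2016), complete $(\alpha/x)\nu_i$ to a probability measure $\mu_i$ by an atom at zero. Then $\mu_0$ and $\mu_1$ share their first $K$ moments, and

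$$\int\sqrt x\,d(\mu_1-\mu_0)\ge\sqrt\alpha/4,\qquad\int\sqrt x\,d\mu_1\le\sqrt\alpha.$$

By Carathéodory's theorem, we may assume that each has at most $K+2$ atoms.

Put $R=\lceil\sqrt q\rceil$ and $q_0=q-KR$. For $u=0,1/q_0,\dots,1$, round $q_0((1-u)\mu_0+u\mu_1)$ to a configuration of $q_0$ points, changing each multiplicity by at most one. Consecutive configurations differ in at most $CK$ points, which we move linearly. The resulting path has length at most $CKq$. Along it, the first $K$ power sums stay within $CK$ of their initial values.

To cancel these deviations, add $K$ nodes $y_1,\dots,y_K$, each of multiplicity $R$, starting at $y_l=l/(K+1)$. Consider the map $y\mapsto(\sum_ly_l^j)_{j\le K}$. By Lagrange interpolation, its Jacobian at the starting point has an inverse of norm at most $C^K$. Its second derivatives are at most $K^2$.

The map therefore has a $C^K$-Lipschitz inverse on a ball of radius $C^{-K}$, with values in $[0,1]^K$. For small $c_1$, the required corrections, of size $CK/R$, lie in this ball. The added nodes contribute at most $C^Kq$ to the length, and at most $KR=o(q/K)$ to $\sum\sqrt{x_i}$.

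Finally, replace each $x_i$ by $\epsilon+(1-\epsilon)x_i$ with a tiny $\epsilon>0$. This makes the entries positive and keeps the power sums constant. □

### 4.2 Smoothing by a Wishart matrix

**Lemma 4.2.** *Let $n$ be large, $\sqrt n\le k\le n$ and $K\le\log n$. Let $W$ be an $n\times n$ standard Wishart matrix with $n+k$ degrees of freedom. Let $g_1,\dots,g_q$ be standard Gaussian vectors in $\mathbb R^n$, independent of each other and of $W$. Let $x$ be a Lipschitz path in $[0,1]^q$, of $\ell^1$ length $\ell$, whose first $K$ power sums are constant. Then, for $\tau>0$, the laws of*

$$W+\tau\sum_ix_i(u)g_ig_i'$$

*at $u=0$ and $u=1$ are at total variation distance at most $n\ell\,(C\tau n/k)^{K+1}$.*

*Proof.* The density of $W$ is $f(w)\propto(\det w)^{(k-1)/2}e^{-\operatorname{tr}w/2}$. Extended by zero, it is of class $C^{K+1}$ on the symmetric matrices, with integrable derivatives. Let $\nabla$ be the matrix of operators $\nabla_{ab}=(1+\delta_{ab})\,\partial/\partial w_{ab}$, and let $\nabla^j$ be its $j$th matrix power. We first show that

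$$\int\|\nabla^{K+1}f\|\,dw\le(Cn/k)^{K+1}.\tag{4.1}$$

With $V=w^{-1}$, direct differentiation gives

$$\nabla f=((k-1)V-I)f,\qquad\nabla\operatorname{tr}V^p=-2pV^{p+1},\qquad\nabla V^p=-pV^{p+1}-\sum_{i=1}^p\operatorname{tr}(V^i)V^{p+1-i},$$

where $\nabla V^p$ is a matrix product. So $\nabla^jf/f$ is a linear combination of monomials $V^p\prod_l\operatorname{tr}V^{p_l}$ with $p+\sum p_l\le j$.

Put $v=\max(\|V\|,\operatorname{tr}V/k)$. Give such a monomial the weight $(2v)^p\prod_l(kv^{p_l})$, which bounds its norm. For $j\le K$, one more application of $\nabla$ multiplies the total weight, counted with absolute coefficients, by at most

$$1+2kv+2Kv+2kv+4K2^Kv/k\le1+6kv.$$

Hence $\|\nabla^{K+1}f\|\le(1+6kv)^{K+1}f$.

Each diagonal entry of $W^{-1}$ is an inverse $\chi^2_{k+1}$ variable, so $\operatorname{tr}W^{-1}$ has $L^{K+1}$ norm at most $Cn/k$. By Halko et al. (2011, Proposition 10.4),

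$$\mathbb P\Big(\|W^{-1}\|^{1/2}\ge\frac{e\sqrt{n+k}}{k+1}\,t\Big)\le t^{-k},\qquad t\ge1.$$

So $\|W^{-1}\|$ has $L^{K+1}$ norm at most $Cn/k^2$. This proves (4.1).

For $\Theta\succeq0$, let $\phi(\Theta)=\mathbb Ee^{-\operatorname{tr}(\Theta W)/2}$. Put $G_u=\tau\sum x_i(u)g_ig_i'$. The same transform of $W+G_u$ is $\phi_u=\phi\prod_i\det(I+\tau x_i\Theta)^{-1/2}$. Since $\sum_i\dot x_ix_i^j=0$ for $0\le j<K$,

$$\partial_u\phi_u=-\frac\tau2\,\phi_u\sum_i\dot x_i\operatorname{tr}\big[\Theta(I+\tau x_i\Theta)^{-1}\big]=\frac{(-\tau)^{K+1}}2\sum_i\dot x_ix_i^K\,\phi_u\operatorname{tr}\big[\Theta^{K+1}(I+\tau x_i\Theta)^{-1}\big].$$

Now $\phi_u(I+\tau x_i\Theta)^{-1}=\phi\,\mathbb E[g_ig_i'e^{-\operatorname{tr}(\Theta G_u)/2}]$. By integration by parts, $\Theta^{K+1}\phi$ is the transform of $\nabla^{K+1}f$. Hence $\partial_u\phi_u$ is the transform of

$$w\mapsto\frac{(-\tau)^{K+1}}2\sum_i\dot x_ix_i^K\,\mathbb E\big[g_i'(\nabla^{K+1}f)(w-G_u)\,g_i\big].$$

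By (4.1), this function has $L^1$ norm at most $n(C\tau n/k)^{K+1}\sum_i|\dot x_i|$. Integrate in $u$ and use uniqueness of Laplace transforms. □

*Proof of the lower bound in Theorem 2.1.* First let the pair of first coordinates of $X$ and $Y$ have covariance matrix $I_2$ or $\begin{pmatrix}1+a&a\\a&1+a\end{pmatrix}$, with $a=c/\sqrt n$. Let all other coordinates be independent, with variance $1/d$. For small $c$, the two sample laws are within $1/2$ in total variation, by Pinsker's inequality. Both $\rho$ and $\log F$ differ by order $a$. Le Cam's two-point method gives the bound $c/\sqrt n$.

For the other term, we may assume that $n$ is large and $d-n\ge n^{2/3}$, since otherwise it is $O(n^{-1/2})$. We may also assume that $d\le n\log n$, since further independent coordinates of arbitrarily small variance can be appended. Put

$$k=\lfloor\min(d-n,n)/2\rfloor,\qquad q=d-1-n-k,\qquad\tau=c_2k/n.$$

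Then $q\asymp d-n$ and $k/n\asymp(d-n)/d$. Take the path $x$ of Lemma 4.1, for which $K\asymp\log n$.

For $u\in\{0,1\}$, define a prior on $\mathcal G_d$ with three independent centered parts:

- The first coordinates of $X$ and $Y$ have variances $n$ and covariance $n/2$.
- The other coordinates of $X$ are standard Gaussian.
- The other coordinates of $Y$ have covariance $O\operatorname{diag}(I_{n+k},\tau x_1(u),\dots,\tau x_q(u))O'$, where the orthogonal matrix $O$ is drawn from Haar measure.

For every $O$,

$$F_u=2n+k+\sqrt\tau\sum_i\sqrt{x_i(u)}\asymp n,\qquad\rho_u=\frac n{2F_u}.$$

Both $|\rho_1-\rho_0|$ and $|F_1/F_0-1|$ are therefore at least $c\sqrt\tau\,q/(nK)\ge c\sqrt{c_2}\,\delta_{n,d}$.

Only the third part depends on $u$. Under the prior, its $n\times(d-1)$ data matrix is invariant under right multiplication by orthogonal matrices. Its conditional law given its $n\times n$ Gram matrix is thus the same for both $u$. That Gram matrix has the law described in Lemma 4.2.

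The two mixtures are consequently within $nq^2(Cc_2)^{K+1}$ in total variation. This is at most $1/2$ for a small absolute $c_2$. Le Cam's method completes the proof. □

## 5 Final discussion and further extensions

For regular marginals, the worst-case error in dimension $d=n$ has the same order as in dimension one. Knowing that the coupling is Gaussian does not improve that order in any dimension. Section 4 also shows that the barrier at $d=n$ met by Tiomoko and Couillet (2019) marks a real change of rate once small eigenvalues are allowed.

**The plug-in estimator in fixed dimension**

In the coordinates (1.2), the differential of $F$ is $\frac12\operatorname{tr}(d\Sigma_X+d\Sigma_Y)$; compare Rippl et al. (2016). For fixed $d$ and finite fourth moments, the delta method shows that the plug-in estimator also has influence function (2.3). Thus $\mathbb E\psi^2$ is the asymptotic variance that Puccetti (2022) asked for.

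For independent vectors it equals $\operatorname{tr}(\Sigma_X\Sigma_Y)/F^2$. In his Scenario I this gives $\sigma\approx\sqrt2/1.9578\approx0.7223$, against his simulated value $0.7221$ at $n=10^4$.

**Open problems**

We do not know whether the rate of Theorem 2.1 can be attained in polynomial time under arbitrary dependence. Conditions C1–C2 exclude heavy-tailed elliptical laws such as Student's $t$, and our results do not cover the rank version of $\rho$. The exact finite-sample law of the plug-in estimator also remains open.
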